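\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\bA}{\bm A}
\newcommand{\bH}{\bm H}
\newcommand{\bD}{\bm D}
\newcommand{\bb}{\bm b}
\newcommand{\bPi}{\bm\Pi}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\EK}{\mathsf K}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Fast Can a Transmission Channel Explode?\\[4pt]
\large A Sharp Coherence Bound for Mediator Channels in Stable VARs}
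\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Transmission channel analysis splits an impulse response into the effect that passes through a set of mediators and the effect that bypasses them. In a stable structural vector autoregression the sum dies out, but the two parts can diverge. We determine how fast. Suppose the coherence between the mediators and the other variables never exceeds $c$, and the mediators form $d$ separate blocks when the variable ordering is read cyclically. With the lag order unrestricted, the supremum of the growth factor per period is exactly $\Lambda(c)^d$, where $\Lambda(c)=\theta_3^2/\theta_2^2$ is a ratio of Jacobi theta constants with nome $(1-c)/(1+c)$. Explosion is therefore possible under any positive coherence bound, but $\Lambda(c)-1\sim 8e^{-\pi^2/(2c)}$ as $c\to0$. We also give explicit finite-horizon bounds that need no stationarity, and a sharp bound on the gap in Geweke's frequency decomposition of Granger causality.
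\end{abstract}

\section{Introduction}

Every impulse response of a stable structural vector autoregression (SVAR) dies out. The transmission channel analysis (TCA) of \citet{WLSW} writes such a response as a sum of effects along the paths of a directed acyclic graph and groups the paths into channels. A basic grouping separates the paths that visit chosen mediating variables from the paths that avoid them. Nothing in this construction forces the two parts to die out, and they can in fact grow exponentially with opposite signs. We ask how fast they can grow. The worst case turns out to be fixed by two numbers: the peak coherence between the mediators and the other variables, and the number of times the researcher's ordering alternates between the two groups.

To our knowledge this question has not been studied. \citet{WLSW} work at a fixed horizon and do not bound the size of a channel. The path calculus of \citet{Reiter1,Reiter2} covers all horizons, but secures convergence through restrictions on the coefficients, for instance that their absolute values sum to less than one. The mediator contributions of \citet{DW} are built from impulse responses and multi-horizon projection coefficients, which both decay in a stable VAR, so the issue does not arise for them. The mechanism of divergence is old. It is the instrument instability of \citet{Holbrook}, and the same roots decide whether the frequency decomposition of Granger causality in \citet{Geweke} adds up. For one mediator ordered first, Geweke's measures and Jensen's formula imply a growth factor of at most $(1-c^2)^{-1/2}$ when the coherence is at most $c$ (see Section~\ref{sec:geweke}). This is the best bound in terms of $c$ that we can extract from earlier work.

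The first contribution of this paper is the exact answer. Among stable SVARs of any lag order with peak coherence at most $c$, the supremum of the growth factor is
\[
\Lambda(c)^d,\qquad
\Lambda(c)=\left(\frac{\sum_{n\in\mathbb Z}q^{n^2}}{\sum_{n\in\mathbb Z}q^{(n+1/2)^2}}\right)^{2},
\qquad q=\frac{1-c}{1+c},
\]
where $d$ counts the blocks of mediators in the cyclically read ordering. It is attained by an autoregression of infinite order in which each variable, taken alone, is white noise. For one mediator and $c=0.5$, the earlier bound allows a channel to double every five periods. The shortest possible long-run doubling time is in fact about $691$ periods.

The second contribution is a bound at every finite horizon. It holds for any triangular system and any set of mediating nodes, so it covers time-varying coefficients and mediators that count only at certain dates. Relative to the forecast error standard deviation of the outcome, it depends only on one canonical correlation and on the number of runs of mediating nodes. For fixed $c$, its order of growth in that number is exact.

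The third contribution concerns the roots that cause divergence. We bound their product sharply, for any ordering, which yields the largest possible gap in Geweke's decomposition at a given peak coherence. For one mediator we also characterise, through a convex feasibility problem, the roots compatible with a frequency-dependent bound on coherence.

The proofs borrow from control theory and operator theory. With one mediator, the key function is the product of a diagonal entry of the lag polynomial and the same entry of its inverse, which is the relative gain of \citet{Bristol}. Confining such a function to a region and mapping that region conformally to the disc is the method that \citet{KT} use for gain margins. Here coherence confines the function to an ellipse. With several interleaved mediators the function becomes a matrix, and we use the theorem of \citet{CP} on numerical ranges.

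Section~\ref{sec:example} shows the phenomenon in a two-equation model. Section~\ref{sec:framework} sets up the general problem, Section~\ref{sec:main} states the results and their limits, and Section~\ref{sec:applications} applies them. Section~\ref{sec:conclusion} concludes, and the main proofs are in Appendix~\ref{app}.

\section{An Explosive Channel in a Simple Macroeconomic Model}
\label{sec:example}

Let inflation $\pi_t$ fall when the real rate was high, and let the policy rate $i_t$ follow a Taylor rule:
\begin{equation}
\pi_t=\pi_{t-1}-0.2\,(i_{t-1}-\pi_{t-1})+\varepsilon^\pi_t,\qquad
i_t=1.5\,\pi_t+\varepsilon^i_t .
\label{eq:toy}
\end{equation}
The shocks are uncorrelated white noises, and we order inflation first. The total effect of a unit cost-push shock $\varepsilon^\pi_t$ on $\pi_{t+h}$ is $0.9^h$.

\paragraph{The interest rate channel.} Exactly one path from the shock to $\pi_{t+h}$ avoids the policy rate, namely $\varepsilon^\pi_t\to\pi_t\to\dots\to\pi_{t+h}$. Its effect is $1.2^h$, so the effect through the policy rate is $0.9^h-1.2^h$. At $h=20$, a total effect of $0.12$ is split into $38.34$ and $-38.22$. The decomposition is correct: the economy is stable only because policy keeps offsetting a cumulative process in inflation.

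\paragraph{The trace left in the data.} Now replace the Taylor rule by any stabilising linear rule in current inflation and lags of both variables, and give the shocks any positive variances. The effect that avoids the policy rate is still $1.2^h$. One expects that offsetting it forces the two series to move together at some frequency. Theorem~\ref{thm:speed} quantifies this: under every such rule, their coherence exceeds $0.86$ somewhere.

This suggests that a channel can explode only if the variables are persistent or tightly linked. Theorem~\ref{thm:speed} shows that neither is needed. What weak coherence guarantees is that the explosion is very slow.

\section{The General Framework}
\label{sec:framework}

Section~\ref{sec:channels} defines the channels and locates the source of divergence. Section~\ref{sec:coherence} introduces the two quantities that will control it. Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and a star denotes the conjugate transpose.

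\subsection{Dynamic Models and Mediator Channels}
\label{sec:channels}

List the $K\ge2$ variables in the order chosen by the researcher, which \citet{WLSW} encode in a transmission matrix. The triangular form of the SVAR is
\begin{equation}
A(L)y_t=\gamma_t,\qquad A(z)=\sum_{i=0}^{p}A_iz^i,
\label{eq:svar}
\end{equation}
where the $A_i$ are real, $A_0$ is lower triangular with positive diagonal, and $\gamma_t$ is white noise with identity covariance matrix. The structural shock of interest is $\varepsilon_t=b'\gamma_t$ for a unit vector $b$. It does not matter how $b$ is identified.

\begin{definition}
Model \eqref{eq:svar}, with $p\le\infty$, is a \emph{stable SVAR} if $A(z)$ is analytic and invertible on a neighbourhood of the closed unit disc.
\end{definition}

The Taylor coefficients of $H(z)=A(z)^{-1}$ are the Cholesky impulse responses. Stacking the forecast errors of $y_t,\dots,y_{t+h}$ made at date $t-1$ gives a vector $\bm x$ of length $n=K(h+1)$ with
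\begin{equation}
\bA\bm x=\bm\gamma,\qquad \varepsilon=\bb'\bm\gamma,\qquad \bH=\bA^{-1}.
\label{eq:stack}
\end{equation}
Here $\bA$ and $\bH$ are the lower triangular block Toeplitz matrices of $A(z)$ and $H(z)$, and $\bb=(b',0,\dots,0)'$. More generally, we call \eqref{eq:stack} a \emph{triangular system} whenever $\bA$ is real and lower triangular with positive diagonal and $\bb$ is a unit vector. The covariance matrix of $\bm x$ is $\bH\bH'$, and we write $\sigma_j^2$ for its $j$th diagonal entry.

The TCA graph has an edge $x_i\to x_j$ with coefficient $-\bA_{ji}/\bA_{jj}$ for $i<j$, and an edge $\varepsilon\to x_j$ with coefficient $\bb_j/\bA_{jj}$. The effect of a set of paths is the sum, over its paths, of the product of the coefficients. All paths from $\varepsilon$ to $x_j$ together give the total effect $(\bH\bb)_j$, which is at most $\sigma_j$ in absolute value.

\begin{definition}
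Let $\cM$ be a nonempty proper subset of $\{1,\dots,n\}$ with complement $\cN$. The \emph{through effect} $\bm\tau_j$ is the effect of the paths from $\varepsilon$ to $x_j$ that contain a node of $\cM$, the endpoint included. The \emph{bypass effect} $\bm\beta_j$ is the effect of the remaining paths.
\end{definition}

The leading case takes a nonempty proper set $M\subset\{1,\dots,K\}$ of \emph{mediators}, with complement $N$, and lets $\cM$ contain these variables at all dates. We then write $\tau_h,\beta_h\in\mathbb R^K$ for the two effects on $y_{t+h}$, and define the \emph{growth factor}
\[
\rho=\limsup_{h\to\infty}\|\tau_h\|^{1/h}.
\]
The zeros of $\det A_{NN}(z)$ in the open unit disc are called the \emph{explosive roots} for $M$. The following lemma is elementary.

\begin{lemma}\label{lem:formula}\leavevmode
\begin{enumerate}
\item In a triangular system, $\bm\beta_\cM=0$, $\bm\beta_\cN=(\bA_{\cN\cN})^{-1}\bb_\cN$, and
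\begin{equation}
\bm\tau=\bH_{\cdot\cM}\,\bm\xi,\qquad\text{where}\quad \bm\xi=(\bH_{\cM\cM})^{-1}\bH_{\cM\cdot}\,\bb .
\label{eq:xi}
\end{equation}
In particular, $|\bm\tau_j|\le\sigma_j\|\bm\xi\|$ for all $j$.
\item In a stable SVAR, $\tau_h$ and $\beta_h$ decay geometrically if $\det A_{NN}$ has no zero in the closed unit disc. If there are explosive roots and $z_0$ is one of least modulus, then $\rho\le1/|z_0|$, with equality for all $b$ outside a proper linear subspace.
\end{enumerate}
\end{lemma}

Subtracting $\bm\xi$ from the mediators' own innovations keeps the mediators at zero after the shock. A channel explodes when these offsets must become ever larger.

\subsection{Coherence and Interleaving}
\label{sec:coherence}

For a Hermitian positive definite matrix $\Gamma$ whose indices are split into sets $M$ and $N$, the largest canonical correlation is
\[
\corr_M(\Gamma)=\big\|(\Gamma_{MM})^{-1/2}\,\Gamma_{MN}\,(\Gamma_{NN})^{-1/2}\big\|\in[0,1).
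\]
On the unit circle, $f(z)=H(z)H(z)^*$ is $2\pi$ times the spectral density of $y_t$.

\begin{definition}
The \emph{coherence} between the mediators and the other variables is $c_M(z)=\corr_M(f(z))$ for $|z|=1$. The \emph{peak coherence} is $c_M=\max_{|z|=1}c_M(z)$.
\end{definition}

For two series this is the usual unsquared coherence $|f_{12}|/\sqrt{f_{11}f_{22}}$. It does not depend on units, on the ordering or on the identification of shocks. The ordering enters our results only through the following count.

\begin{definition}
A \emph{run} of $\cM$ is a maximal set of consecutive indices in $\cM$. The \emph{interleaving number} $d=d(M)$ is the number of $i\in M$ with $i-1\notin M$, where the index $0$ is read as $K$.
\end{definition}

Thus $d=1$ for a single mediator in any position, and for mediators that are adjacent in the ordering. For $K=4$ and $M=\{1,3\}$ we have $d=2$.

\section{Main Results}
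\label{sec:main}

We begin with finite horizons, deduce the limit on the growth factor, and then turn to the explosive roots. For $c\in(0,1)$ put
\[
q=\frac{1-c}{1+c},\qquad
\theta_2=\sum_{n\in\mathbb Z}q^{(n+1/2)^2},\qquad
\theta_3=\sum_{n\in\mathbb Z}q^{n^2},\qquad
\Lambda=\Lambda(c)=\frac{\theta_3^2}{\theta_2^2},
\]
and let $\Lambda(0)=1$. For $c>0$ the number $1/\Lambda$ is the elliptic modulus with nome $q$, so $\Lambda>1$. Jacobi's imaginary transformation gives $\theta_3/\theta_2=\sum_n\tilde q^{\,n^2}/\sum_n(-1)^n\tilde q^{\,n^2}$ with $\log q\,\log\tilde q=\pi^2$. The leading terms of the two representations yield
\begin{equation}
\Lambda(c)-1\sim8e^{-\pi^2/(2c)}\quad(c\to0),\qquad
\Lambda(c)\sim\frac1{2\sqrt{1-c^2}}\quad(c\to1).
\label{eq:asym}
\end{equation}

\subsection{Bounds at Finite Horizons}

\begin{theorem}\label{thm:finite}
Let $c\in(0,1)$.
\begin{enumerate}
\item In any triangular system in which $\cM$ has at most $r$ runs and $\corr_\cM(\bH\bH')\le c$,
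\begin{equation}
\max_j\frac{|\bm\tau_j|}{\sigma_j}\le\|\bm\xi\|\le
\frac1{\sqrt{1-c^2}}\left(1+\frac{1+\sqrt2}{\theta_3^4}\sum_{i=1}^{r-1}\Lambda^i\right).
\label{eq:general}
\end{equation}
\item For a stable SVAR with $c_M\le c$, stacked up to horizon $h$, the conditions of (i) hold with $r=d(h+1)+1$.
\item If in (ii) there is a single mediator, then
\begin{equation}
\max_j\frac{|\bm\tau_j|}{\sigma_j}\le\|\bm\xi\|\le
\frac1{\sqrt{1-c^2}}\left(1+\frac1{\theta_3^8}\sum_{i=1}^{h}\Lambda^{2i}\right)^{1/2}.
\label{eq:single}
\end{equation}
\end{enumerate}
\end{theorem}

A channel may contain exponentially many paths, yet neither the number of variables nor the number of lags appears in these bounds. For fixed $r$ and $h$, both right-hand sides tend to one as $c\to0$, which is the bound that total effects satisfy.

\subsection{The Speed Limit}

Our main theorem shows that the exponential rate in Theorem~\ref{thm:finite} is exact, for every placement of the mediators in the ordering.

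\begin{theorem}\label{thm:speed}
Fix $K\ge2$, a nonempty proper set $M\subset\{1,\dots,K\}$ with interleaving number $d$, and $c\in(0,1)$.
\begin{enumerate}
\item In every stable SVAR with $c_M\le c$, and for every shock, $\|\tau_h\|$ and $\|\beta_h\|$ are $O(\Lambda^{dh})$. In particular $\rho\le\Lambda^d$.
\item There are a stable SVAR, with $p=\infty$ allowed, and a shock such that $c_M=c$ and $\liminf_h\Lambda^{-dh}\|\tau_h\|>0$. In this model each variable, taken alone, is white noise.
\item The supremum of $\rho$ over all shocks and all stable SVARs of finite order with $c_M\le c$ equals $\Lambda^d$.
\end{enumerate}
\end{theorem}

Since $\Lambda(c)>1$, no positive bound on coherence rules out explosion on its own. By \eqref{eq:asym}, however, $\Lambda(c)-1$ vanishes faster than any power of $c$, whereas the earlier bound $(1-c^2)^{-1/2}$ exceeds one by about $c^2/2$. Table~\ref{tab} shows that exponential growth becomes relevant at business cycle horizons only when the coherence reaches about $0.7$. The claim in Section~\ref{sec:example} follows from $\Lambda(0.86)\approx1.193<1.2$.

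\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$c$ & $(1-c^2)^{-1/2}$ & $\Lambda(c)$ & $\log2/\log\Lambda(c)$ & Bound \eqref{eq:single} at $h=20$\\
\midrule
0.3 & 1.048 & 1.000001 & $7.3\times10^5$ & 1.07\\
0.5 & 1.155 & 1.001 & 691 & 1.32\\
0.7 & 1.400 & 1.027 & 25.6 & 2.90\\
0.8 & 1.667 & 1.094 & 7.7 & 11.1\\
0.9 & 2.294 & 1.324 & 2.5 & 642\\
\bottomrule
\end{tabular}
\caption{One mediator with peak coherence at most $c$: the earlier bound on the growth factor, the sharp bound, the implied doubling time in periods, and the finite-horizon bound in forecast error standard deviations (rounded up).}
\label{tab}
\end{table}

The exponent $d$ measures what the choice of ordering can cost. Peak coherence is the same under all orderings. Placing the mediators next to each other caps the growth factor at $\Lambda$, while spreading them over $d$ blocks divides the worst-case doubling time by $d$.

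\subsection{Explosive Roots}

The growth factor reflects only the explosive root of least modulus. The next result limits all of them jointly. Let $R_M$ be the product of $1/|z|$ over the explosive roots for $M$, counted with multiplicity, and define $R_N$ by exchanging the roles of $M$ and $N$.

\begin{theorem}\label{thm:roots}
Let $c\in(0,1)$. Under any ordering, every stable SVAR with $c_M\le c$ satisfies
\[
R_M\,R_N\le\Lambda^{\min(|M|,|N|)}.
\]
For every $K$ and $M$, some stable SVAR with $c_M=c$ attains equality with $R_N=1$.
\end{theorem}

Macroeconomic series are often highly coherent at low frequencies only, and then the peak is a crude summary. For one mediator, the whole coherence profile can be used.

\begin{theorem}\label{thm:profile}
Let $\bar c$ be a continuous function from the unit circle to $(0,1)$, and let $0<|z_0|<1$. The following are equivalent.
\begin{enumerate}
\item Some stable SVAR of finite order, with a single mediator and $c_M(z)<\bar c(z)$ for all $|z|=1$, has the explosive root $z_0$.
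\item Some real polynomial $w$ satisfies $w(0)=1$, $w(z_0)=0$ and
\[
|w(z)|+|1-w(z)|<\big(1-\bar c(z)^2\big)^{-1/2}\qquad\text{for all }|z|=1.
\]
\end{enumerate}
\end{theorem}

The constraints in (ii) are convex in the coefficients of $w$. A search over models of all dimensions and orderings thus reduces to a convex problem in one scalar polynomial.

\subsection{Other Channels}
\label{sec:scope}

The speed limit extends to every channel defined by which variables a path visits, such as ``through consumption but never through investment''.

\begin{corollary}\label{cor:boolean}
In a stable SVAR, take the paths whose set of visited variables lies in a given family of subsets of $\{1,\dots,K\}$. The growth factor of their effect is at most $\max_M\Lambda(c_M)^{d(M)}$, where $M$ ranges over nonempty proper subsets.
\end{corollary}

Two examples show that it does not extend to arbitrary sets of paths, or to graphs with moving average edges.

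\begin{example}
Let $(1-L/2)^py_{1,t}=\gamma_{1,t}$ and $y_{2,t}=\gamma_{2,t}$, so that the coherence is zero. The single path from $\gamma_{1,t}$ that visits $y_1$ at every date has effect $(p/2)^h$.
\end{example}

\begin{example}\label{ex:varma}
Let $y_t=Cy_{t-1}+\gamma_t+(\delta I-C)\gamma_{t-1}$ with $C=\kappa\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$, $\kappa>1$ and $0<\delta<1$. As $C^2=0$, the model is stable and invertible, and its transfer function is $I+\delta z(I+Cz)$. The peak coherence therefore tends to zero with $\delta$. The SVARMA graph of \citet{WLSW} has an edge $\gamma_{2,t}\to y_{1,t+1}$ and edges $y_{1,s}\to y_{1,s+1}$, all with coefficient $\kappa$. The effect of $\gamma_{2,t}$ on $y_{1,t+h}$ that bypasses $y_2$ is thus $\kappa^h$ for all $h\ge1$, whatever $\delta$ is. Our theorems do apply to the graph of the autoregressive representation of the same process.
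\end{example}

\section{Applications}
\label{sec:applications}

\subsection{Channels Used in Practice}

The three applications of \citet{WLSW} use channels of different kinds. We have not re-estimated them, and make no claim that any of them diverges.

Their direct channel of monetary policy uses one node, the policy rate on impact. By \eqref{eq:xi} its effect is a multiple of a Cholesky response, so it dies out in any stable SVAR. Their implementation channel of fiscal news uses defence spending at all dates. This is the case of one mediator, to which \eqref{eq:single} and Table~\ref{tab} apply. Moreover, Theorem~\ref{thm:finite}(i) holds exactly for a full triangular matrix of responses estimated by local projections, with the canonical correlation computed from that matrix.

Their consumption and investment channels sort paths by the variable $j$ from which inflation $\pi$ is first entered. In an SVAR, splitting each path at that edge gives the generating function $-H_{\pi\pi}(z)A_{\pi j}(z)\sum_h\beta_{h,j}z^h$, where the bypass effects refer to $M=\{\pi\}$. The growth factor is hence at most $\Lambda(c_{\{\pi\}})$. They compute these channels on an SVARMA graph, for which Example~\ref{ex:varma} shows that the speed limit can fail.

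\subsection{Counterfactuals that Hold a Variable Fixed}

\citet{BGW} and \citet{SZ} switch off a policy response by feeding in policy shocks that keep the instrument constant. When the policy shock is identified recursively, these shocks are $-\bm\xi$. Inequality \eqref{eq:single} therefore bounds the size of the surprises that the exercise requires. If the peak coherence between the instrument and the other variables is at most $0.5$, neutralising any one-standard-deviation shock up to horizon $20$ takes policy shocks with a root sum of squares of at most $1.32$ standard deviations.

\subsection{The Frequency Decomposition of Granger Causality}
\label{sec:geweke}

Order the variables in $M$ first, and let $\langle\cdot\rangle$ denote the average over the unit circle. By the Kolmogorov--Szeg\H o formula, the time domain and frequency domain measures of causality from $N$ to $M$ in \citet{Geweke} are
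\[
F=\langle\log\det f_{MM}\rangle-\log|\det H_{MM}(0)|^2,\qquad
G(z)=\log\frac{\det f_{MM}(z)}{|\det H_{MM}(z)|^2}\ge0 .
\]
Geweke shows that $\langle G\rangle\le F$, with equality under a root condition. Indeed, $\det H_{MM}=\det A_{NN}/\det A$, so Jensen's formula gives $F-\langle G\rangle=2\log R_M$. For one mediator, $F$ is at most his measure of total dependence $-\langle\log(1-c_M(z)^2)\rangle$. This gives the earlier bound $\rho\le R_M\le e^{F/2}\le(1-c_M^2)^{-1/2}$. Theorem~\ref{thm:roots} gives the exact worst case, with no root condition.

\begin{corollary}\label{cor:geweke}
In every stable SVAR with $c_M\le c$, where $c\in(0,1)$,
\[
0\le F-\langle G\rangle\le2\min(|M|,|N|)\log\Lambda(c),
\]
and the upper bound is attained for all $c$, $|M|$ and $|N|$.
\end{corollary}

For two series with coherence at most $0.5$, the measure $F$ can be as large as $\log(4/3)\approx0.29$, but the part that the frequency decomposition misses is below $0.0021$.

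\section{Conclusion}
\label{sec:conclusion}

Stability of an SVAR does not carry over to its transmission channels. For the channel through a set of mediators, the worst-case growth factor is $\Lambda(c)^d$, where the data determine the peak coherence $c$ and the researcher determines the interleaving number $d$. In applied work it is therefore worth reporting the roots of $\det A_{NN}$ next to those of $\det A$, and keeping the mediators adjacent whenever the research question allows.

The results have limits. They bound population effects, or effects computed from given estimates, and say nothing about sampling error. The worst case is taken over all lag orders and need not be attained at a fixed one. Finally, the bounds become weak as the coherence approaches one, as it does when a single shock drives nearly all the variation in both groups of variables.

\appendix
\numberwithin{lemma}{section}
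\numberwithin{equation}{section}

\section{Proofs}
\label{app}

Section~\ref{app:prelim} links coherence to an ellipse, maps the ellipse to the disc, and builds a family of bivariate models. Section~\ref{app:main} proves the results of the main text.

The numerical range of a square matrix $W$ is the set of values $u^*Wu$ over complex unit vectors $u$. It contains the eigenvalues of $W$ and the numerical range of every principal submatrix. For a power series, $\|\cdot\|_2$ is the $\ell^2$ norm of its coefficients. Besides classical facts on elliptic functions, we use three published results.
\begin{enumerate}[label=(F\arabic*)]
\item If $g$ is analytic on a neighbourhood of the numerical range of $W$ and $|g|\le1$ on that range, then $\|g(W)\|\le1+\sqrt2$ \citep{CP}.
\item If $g$ is a polynomial and $\varphi$ is an analytic map of the unit disc into itself with $\varphi(0)=0$, then $\|g\circ\varphi\|_2\le\|g\|_2$. This is Littlewood's subordination theorem \citep[Chapter~1]{Duren}.
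\item If $g$ is analytic on $\mathbb C\setminus[1,\infty)$, nonnegative on $(-\infty,1)$, and has $\im g\ge0$ on the upper half-plane, then its Taylor coefficients at zero are the moments of a finite positive measure on $[0,1]$ \citep[Theorem~1]{LP}. They are thus nonnegative and nonincreasing.
\end{enumerate}

\subsection{Projections and the Coherence Ellipse}
\label{app:prelim}

For $c\in[0,1)$ define the closed elliptical region with foci $0$ and $1$,
\[
E_c=\big\{w\in\mathbb C:\ |w|+|1-w|\le(1-c^2)^{-1/2}\big\},
\]
which increases with $c$. The first lemma is the known description of the norm and numerical range of an oblique projection \citep[see][]{TW}, written in terms of canonical correlation.

\begin{lemma}\label{lem:proj}
Let $H$ be an invertible complex matrix, $P$ the coordinate projection onto a nonempty proper index set $M$, $\Pi=H^{-1}PH$ and $c=\corr_M(HH^*)$. Then $\|\Pi\|=(1-c^2)^{-1/2}$, and the numerical range of $\Pi$ lies in $E_c$.
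\end{lemma}

\begin{proof}
Write any vector as $u=H^*v$, and put $u_1=\Pi^*u=H^*Pv$ and $u_2=u-u_1=H^*(I-P)v$. By the definition of $c$ we have $|u_1^*u_2|\le c\|u_1\|\|u_2\|$, with equality for some nonzero pair. Hence
\[
\|u\|^2\ge\|u_1\|^2+\|u_2\|^2-2c\|u_1\|\|u_2\|\ge(1-c^2)\|u_1\|^2 .
\]
Multiplying $u_2$ in an extremal pair by a suitable scalar gives equality throughout. This proves the norm formula.

Now let $\|u\|=1$ and $w=u^*\Pi u=u_1^*u$. Then $u_1=\bar wu+e$ and $u_2=(1-\bar w)u-e$ with $e\perp u$. The Gram determinant of $(u_1,u_2)$ equals that of $(u_1,u)$, which is $\|e\|^2$. Therefore
\[
(1-c^2)\|u_1\|^2\|u_2\|^2\le\|e\|^2 .
\]
If $e=0$, then $u_1=0$ or $u_2=0$, so $w\in\{0,1\}$. Otherwise $w\in E_c$ follows from the Cauchy--Schwarz inequality
\[
\|u_1\|^2\|u_2\|^2=(|w|^2+\|e\|^2)(\|e\|^2+|1-w|^2)\ge\|e\|^2(|w|+|1-w|)^2.\qedhere
\]
\end{proof}

For a stable SVAR with $c_M\le c$, set $\Pi(z)=A(z)PH(z)$. For every unit vector $u$,
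\begin{equation}
\|\Pi(z)\|\le(1-c^2)^{-1/2}\quad\text{and}\quad u^*\Pi(z)u\in E_c\qquad(|z|\le1).
\label{eq:inside}
\end{equation}
On the circle this is Lemma~\ref{lem:proj}. It extends to the disc by the maximum principle, because $\|\Pi(z)\|$ and $|u^*\Pi(z)u|+|1-u^*\Pi(z)u|$ are subharmonic.

The map in the next lemma is a variant of Schwarz's classical conformal map of an ellipse \citep[see][Chapter~VI]{Nehari}, normalised to send a focus to the origin.

\begin{lemma}\label{lem:map}
Let $c\in(0,1)$ and $k=1/\Lambda$. There is a function $\chi$, analytic and injective on a neighbourhood of $E_c$ and real on the real axis, that maps $E_c$ onto the closed unit disc with $\chi(1)=0$ and $\chi(0)=k$. Near zero, its inverse $w_c$ satisfies
\begin{equation}
\frac1{w_c(z)}=\sum_{i\ge0}a_iz^i,\qquad a_0=1,\qquad 0\le a_i\le\theta_3^{-4}\Lambda^i\quad(i\ge1).
\label{eq:coef}
\end{equation}
\end{lemma}

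\begin{proof}
Let $\sn$ be Jacobi's function with modulus $k=\theta_2^2/\theta_3^2$. Its quarter periods satisfy $\EK=\pi\theta_3^2/2$ and $q=e^{-\pi\EK'/\EK}$. We use the following standard facts (\citealp[Chapters~21--22]{WW}; \citealp[Chapter~VI]{Nehari}). The function $\sn^2$ is even, has period $2\EK$, and is analytic for $|\im u|<\EK'$. In that strip its zeros are double and lie at $2\EK\mathbb Z$, and its derivative vanishes only at $\EK\mathbb Z$. Further, $\sn'(0)=1$, $\sn\EK=1$ and $\sn(u+i\EK')=1/(k\sn u)$. Finally, $\sn^2$ maps the rectangle $0<\re u<\EK$, $0<\im u<\EK'$ conformally onto the upper half-plane, and its left and bottom sides go to $(-\infty,0]$ and $[0,1]$.

Define
\[
\chi(\cos^2v)=k\sn^2u,\qquad u=2\EK v/\pi .
\]
The right-hand side is even and $\pi$-periodic in $v$, so it is an analytic function of $\cos^2v$ for $|\im u|<\EK'$. We have $|\cos^2v|+|\sin^2v|=\cosh(2\im v)$, $(1-c^2)^{-1/2}=\cosh(\artanh c)$ and $\artanh c=\pi\EK'/(2\EK)$. Thus $E_c$ corresponds to the strip $|\im u|\le\EK'/2$.

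If $\im u=-\EK'/2$, then $\bar u=u+i\EK'$, and so $k|\sn u|^2=1$. Hence $|\chi|=1$ on $\partial E_c$, where also $\chi'\ne0$. The only zero of $\chi$ in $E_c$ is at $1$, and it is simple. By the argument principle, $\chi$ maps $E_c$ bijectively onto the closed disc. Its derivative does not vanish on $E_c$, so it remains injective on a neighbourhood. Taking $v=\pi/2$ gives $\chi(0)=k$.

For the coefficients, consider $g(x)=1/w_c(kx)$, so that $g(\sn^2u)=1/\cos^2v$. Letting $u$ range over the rectangle continues $g$ to the upper half-plane. There $0<\re v<\pi/2$ and $\im v>0$, so
\[
\im\cos^2v=-\tfrac12\sin(2\re v)\sinh(2\im v)<0,
\]
and $\im g>0$. For $x\in(-\infty,1)$, the point $v$ is imaginary or lies in $[0,\pi/2)$. Thus $g$ has continuous positive boundary values there, and extends by reflection to $\mathbb C\setminus[1,\infty)$. By (F3), its Taylor coefficients $a_ik^i$ are nonnegative and nonincreasing. Since $x=u^2+O(u^4)$ and $g=1+v^2+O(v^4)$, the first two are $1$ and $(\pi/(2\EK))^2=\theta_3^{-4}$.
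\end{proof}

\begin{lemma}\label{lem:build}
Let $w,g_1,g_2$ be analytic on a neighbourhood of the closed unit disc, with real Taylor coefficients. Suppose that $w(0)=1$, that $g_1$ and $g_2$ have no zeros there and are positive at zero, and that $|g_1|^2\ge|w|$ and $|g_2|^2\ge|1-w|$ on the circle. Then
\begin{equation}
A=\begin{pmatrix}g_1&-(1-w)/g_2\\ g_2&w/g_1\end{pmatrix}
\label{eq:build}
\end{equation}
defines a stable SVAR in which, on the circle, each of $f_{11}$, $f_{22}$ and $(1-c_M(z)^2)^{-1/2}$ is at most $|g_1|^2+|g_2|^2$. All three equal this sum if $|g_1|^2=|w|$ and $|g_2|^2=|1-w|$. The same holds when the diagonal entries of $A$ are exchanged.
\end{lemma}

\begin{proof}
In both versions $\det A=1$, and $A(0)$ is lower triangular with positive diagonal. On the circle, each row of $H=A^{-1}$ has one entry of modulus at most $|g_1|$ and one of modulus at most $|g_2|$, with equality in the stated case. This gives the claims on $f_{11}$ and $f_{22}$. Finally, $1-c_M(z)^2=\det f/(f_{11}f_{22})=1/(f_{11}f_{22})$.
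\end{proof}

\subsection{Proofs of the Results in the Main Text}
\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:formula}}]
(i) Clearly $\bm\beta_\cM=0$. For $j\in\cN$, sorting the bypass paths by their last edge gives $\bA_{jj}\bm\beta_j=\bb_j-\sum_{i<j}\bA_{ji}\bm\beta_i$. Hence $(\bA\bm\beta)_\cN=\bb_\cN$, which is the formula for $\bm\beta_\cN$. With $\bm\xi=(\bb-\bA\bm\beta)_\cM$ we obtain $\bm\beta=\bH\bb-\bH_{\cdot\cM}\bm\xi$, so $\bm\tau=\bH_{\cdot\cM}\bm\xi$. The rows in $\cM$ give $\bH_{\cM\cM}\bm\xi=\bH_{\cM\cdot}\bb$, and $\bH_{\cM\cM}$ is triangular with positive diagonal. The last claim follows from $\|\bH_{j\cM}\|\le\sigma_j$.

(ii) By (i), $\sum_h\beta_{h,N}z^h=A_{NN}(z)^{-1}b_N$, while $\tau_h+\beta_h$ decays geometrically. The claims on decay and the bound $\rho\le1/|z_0|$ follow from the radius of convergence. The matrix $A_{NN}(z)^{-1}$ has a pole at $z_0$, because its determinant does. The pole survives multiplication by $b_N$ whenever $b_N$ lies outside the kernel of the leading Laurent coefficient.
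\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
(i) Let $\bm P$ be the coordinate projection onto $\cM$, and put $\bPi=\bA\bm P\bH$ and $W=\bPi_{\cM\cM}$. Then $W=\bA_{\cM\cM}\bH_{\cM\cM}$ and $\bPi_{\cM\cdot}=\bA_{\cM\cM}\bH_{\cM\cdot}$, so \eqref{eq:xi} becomes $\bm\xi=W^{-1}\bPi_{\cM\cdot}\bb$. By Lemma~\ref{lem:proj},
\[
\|\bm\xi\|\le(1-c^2)^{-1/2}\|W^{-1}\|,
\]
and the numerical range of $W$ lies in $E_c$.

Partition $W$ according to the runs of $\cM$. It is block lower triangular, and the diagonal block of a run $J$ is $\bA_{JJ}\bH_{JJ}$. This block is the identity, because $J$ is an interval and $\bA$, $\bH$ are mutually inverse triangular matrices. Hence $(W-I)^r=0$.

Near $w=1$, equation \eqref{eq:coef} gives $1/w=\sum_{i\ge0}a_i\chi(w)^i$. Since $\chi(1)=0$, the terms with $i\ge r$ vanish to order at least $r$ at $w=1$. Consequently
\[
W^{-1}=I+\sum_{i=1}^{r-1}a_i\,\chi(W)^i .
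\]
Applying (F1) to each function $\chi^i$ gives $\|\chi(W)^i\|\le1+\sqrt2$. The bounds in \eqref{eq:coef} and Lemma~\ref{lem:formula}(i) now yield \eqref{eq:general}.

(ii) The matrix $\bPi$ is a finite section of the block Toeplitz operator with symbol $\Pi(z)$. Thus $\|\bPi\|\le\max_{|z|=1}\|\Pi(z)\|\le(1-c^2)^{-1/2}$, and the norm formula of Lemma~\ref{lem:proj} gives $\corr_\cM(\bH\bH')\le c$. A run starts either at the first node or at a mediating node that follows a non-mediating node. Each date has at most $d$ nodes of the second kind.

(iii) Let $M=\{m\}$ and $w(z)=\Pi_{mm}(z)=A_{mm}(z)H_{mm}(z)$, so that $w(0)=1$. The entries of $\bm\xi$ are the first $h+1$ Taylor coefficients of $\Pi_{m\cdot}(z)b/w(z)$. By \eqref{eq:inside}, $\varphi=\chi\circ w$ maps the unit disc into itself with $\varphi(0)=0$. We truncate as in \citet{Rog}. With $g(z)=\sum_{i=0}^ha_iz^i$ we have $1/w=g\circ\varphi+O(z^{h+1})$. By \eqref{eq:inside} and (F2),
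\[
\|\bm\xi\|\le\big\|(\Pi_{m\cdot}b)\,(g\circ\varphi)\big\|_2\le(1-c^2)^{-1/2}\|g\|_2 ,
\]
and \eqref{eq:coef} gives \eqref{eq:single}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:speed}}]
Part (i) follows from Theorem~\ref{thm:finite}(i) and (ii), since in a stable SVAR the forecast error variances and the total effects are bounded in $h$. We prove (ii) and (iii) in three steps.

\emph{Step 1: two variables.} In the closed disc, $w_c$ has a single zero, at $k$, and $1-w_c$ has a single zero, at $0$. Both are simple. We can therefore write
\[
w_c(z)=\frac{k-z}{1-kz}\,g_1(z)^2,\qquad 1-w_c(z)=z\,g_2(z)^2,
\]
with $g_1,g_2$ analytic and free of zeros on a slightly larger disc. As $g_1(0)^2=1/k$ and $g_2(0)^2=a_1$ are positive, we may take $g_1$ and $g_2$ positive at zero, with real coefficients. On the circle, $|g_1|^2=|w_c|$ and $|g_2|^2=|1-w_c|$, and these add up to $(1-c^2)^{-1/2}$.

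Apply Lemma~\ref{lem:build} with $w=w_c$. Use \eqref{eq:build} if the mediator is ordered first, and the exchanged version if it is ordered second. Both $f_{11}$ and $f_{22}$ are constant, so each variable is white noise, and the coherence equals $c$ at every frequency. In both versions $A_{NN}=w_c/g_1$ and $A_{MM}=g_1$. Let the shock be the innovation of the non-mediator. Its bypass effect on that variable has generating function $g_1/w_c$, whose only singularity near the closed disc is a simple pole at $k$. The bypass effect is thus $C\Lambda^h+o(1)$ with $C\ne0$, and the through effect is $-C\Lambda^h+o(1)$. This proves (ii) for $K=2$.

For (iii), carry out this construction with some $c'<c$ and replace $A$ by its Taylor polynomial of degree $p$. The polynomials converge uniformly on a disc of radius greater than one. For large $p$ the model is therefore stable, with peak coherence at most $c$. By Hurwitz's theorem it has an explosive root that tends to $1/\Lambda(c')$ as $p\to\infty$, and this root is a pole of the bypass generating function $1/A_{NN}$. Now let $c'\uparrow c$ and use the continuity of $\Lambda$.

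\emph{Step 2: $2d$ alternating variables.} Take any bivariate model from Step~1 and treat $d$ consecutive dates as one period, $Y_t=(y_{dt}',\dots,y_{dt+d-1}')'$. The lag function $\mathcal A$ of $Y_t$ has the $2\times2$ blocks
\[
\mathcal A_{jl}(Z)=\sum_{i\ge0}A_{di+j-l}Z^i,\qquad 0\le j,l<d,
\]
with $A_i=0$ for $i<0$. So $\mathcal A(0)$ is lower triangular with positive diagonal. For $z\ne0$ and $v\in\mathbb C^2$,
\[
\sum_{l=0}^{d-1}\mathcal A_{jl}(z^d)\,z^{-l}v=z^{-j}A(z)v .
\]
Hence, for $Z\ne0$, the matrix $\mathcal A(Z)$ is similar to the direct sum of the $A(z)$ over the $d$ roots of $z^d=Z$. This proves stability. For $|Z|=1$ the similarity can be taken of the form $U\otimes I_2$ with $U$ unitary, and it commutes with the projection $I_d\otimes P$ onto the $d$ copies of the mediator. By the norm formula of Lemma~\ref{lem:proj}, the peak coherence is unchanged.

The graph of $Y_t$ is the graph of $y_t$ with relabelled nodes. For the same shock, its through effects at horizon $h$ are the original ones at horizons $dh,\dots,dh+d-1$. The growth factor is thus raised to the power $d$, and for the model built from $w_c$ the norm of the effects is of exact order $\Lambda^{dh}$. Finite order is preserved, and so is whiteness of each variable.

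\emph{Step 3: general $K$ and $M$.} The list $1,\dots,K$ splits into $2d$ or $2d+1$ maximal stretches that lie alternately in $M$ and in $N$. Choose one index from each of the first $2d$ stretches. Place there the model of Step~2, in the version with the mediator first if $1\in M$ and second otherwise. Fill the remaining positions with independent unit white noises. This changes neither the peak coherence nor the through effects on the chosen variables.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:roots}}]
The inequality is symmetric in $M$ and $N$, so it suffices to prove it with exponent $|M|$. Let $W(z)=\Pi_{MM}(z)=A_{MM}(z)H_{MM}(z)$. Jacobi's identity for complementary minors gives
\[
\det W=\frac{\det A_{MM}\,\det A_{NN}}{\det A}.
\]
By \eqref{eq:inside}, the eigenvalues of $W(z)$ lie in $E_c$ for $|z|\le1$. The matrix $W(0)$ is triangular with unit diagonal.

The function $\psi=(k-\chi)/(1-k\chi)$ is analytic near $E_c$ and bounded by one in modulus on $E_c$, with $\psi(0)=0$ and $\psi(1)=k$. Put $g(z)=\det\psi(W(z))$. By the holomorphic functional calculus, $g$ is analytic near the closed disc. It is the product of the values of $\psi$ at the eigenvalues of $W(z)$, so $|g|\le1$ on the closed disc and $g(0)=k^{|M|}$. Write $\psi(w)=w\psi_1(w)$ with $\psi_1$ analytic. Then $g=\det W\cdot\det\psi_1(W)$, so $g$ vanishes at all zeros of $\det A_{MM}\det A_{NN}$ in the disc, with at least the same multiplicities. Jensen's formula gives $k^{|M|}R_MR_N\le1$.

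For equality, form $\min(|M|,|N|)$ disjoint pairs of one mediator and one non-mediator. Give each pair an independent copy of the model built from $w_c$ in Step~1, in the version matching its order, and make all other variables independent white noises. Then $c_M=c$, the determinant of $A_{MM}$ has no zero in the disc, and $\det A_{NN}$ has a zero of order $\min(|M|,|N|)$ at $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:profile}}]
Assume (i), with mediator $m$. The function $w=\Pi_{mm}=A_{mm}\det A_{NN}/\det A$ has $w(0)=1$ and $w(z_0)=0$. It satisfies the strict inequality in (ii) by Lemma~\ref{lem:proj}, with a uniform margin by compactness. Let $e$ be the real polynomial of least degree with $e(0)=1$ and $e(z_0)=0$. Then $w/e$ is analytic near the closed disc, and $e$ times a Taylor polynomial of $w/e$ of high degree satisfies (ii).

Assume (ii) and let $\eta>0$. By the Fej\'er--Riesz theorem, $|w|^2+\eta$ and $|1-w|^2+\eta$ are, on the circle, the squared moduli of real polynomials that are positive at zero and have no zeros in the closed disc. Let $g_1$ and $g_2$ be the square roots of these polynomials that are positive at zero. They satisfy the conditions of Lemma~\ref{lem:build}, and $|g_1|^2+|g_2|^2\to|w|+|1-w|$ uniformly on the circle as $\eta\to0$. For small $\eta$, model \eqref{eq:build} with $M=\{1\}$ thus has $c_M(z)<\bar c(z)$ everywhere. Replace $A_{22}$ by $w$ times a Taylor polynomial of $1/g_1$, and the other entries by their Taylor polynomials. For high degrees this preserves stability and the strict inequality, and $A_{22}(z_0)=0$.
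\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:boolean}}]
Let $V$ be the set of variables visited by a path. M\"obius inversion gives $\mathbf 1\{V=S\}=\sum_{N\subseteq S}(-1)^{|S\setminus N|}\mathbf 1\{V\subseteq N\}$. The paths with $V\subseteq N$ are those that bypass the complement of $N$. The effect of the channel is therefore a fixed linear combination of bypass effects and the total effect, and Theorem~\ref{thm:speed}(i) applies to each bypass effect. If $c_M=0$, apply it with every $c>0$ and use $\Lambda(c)\to1$.
\end{proof}

\end{document}
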